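# Generalization Error Curves for Dot-product Kernels on the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a regular RKHS with eigenvalues $\lambda_j\asymp j^{-\beta}$, an explicit spectral formula gives the generalization error of an analytic spectral algorithm at every regularization parameter $\lambda=n^{-\theta}$ with $\theta<\beta$. Dot-product kernels on the sphere are a standard example. We ask what becomes of this curve when the inputs fill the solid ball. The eigenvalues still follow a power law, but the RKHS is never regular. We show that the spectral formula is exact up to an explicit exponent $\theta_c<\beta$. Beyond it, the error is $n^{\theta-\theta_*+o(1)}$, with $\theta_*<\beta$ also explicit. The error therefore diverges polynomially in a range where the spectrum predicts consistency, while the error at the sample points tends to zero. The lower bound rests on a concentration property of a random extremal function of several complex variables.

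## 1. Introduction

Dot-product kernels $k(x,y)=h(\langle x,y\rangle)$ arise as the tangent kernels of wide neural networks on normalized inputs, and much of the theory of kernel regression has been developed with them in mind. A central object of that theory is the *generalization error curve*, the error of the estimator $\hat f_\lambda$ as a function of the regularization parameter. Li, Gan, Shi and Lin [1] proved that analytic spectral algorithms satisfy

$$\mathbb E\big[\|\hat f_\lambda-f^*\|_{L^2}^2\mid X\big]=(1+o_{\mathbb P}(1))\Big(\mathcal R_\varphi^2(\lambda;f^*)+\frac{\sigma^2}{n}\mathcal N_{2,\varphi}(\lambda)\Big)\tag{1}$$

for $\lambda=n^{-\theta}$, $\theta<\beta$, provided that $\lambda_j\asymp j^{-\beta}$ and the RKHS is *regular*. The variance term in (1) has order $n^{\theta/\beta-1}$.

Dot-product kernels on the sphere and on the ball are both listed as regular in [1]. The second example does not hold (Proposition 3.2), although this does not affect the main theorem of [1]. Inside the ball the kernel is analytic, so its power-law spectrum comes from a thin layer at the boundary, which few samples reach. What, then, is the generalization error curve on the ball?

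In this paper we determine it at every polynomial scale. For explicit exponents $1<\theta_c<\theta_*<\beta$, formula (1) holds when $\theta<\theta_c$, and

$$\mathbb E\big[\|\hat f_\lambda-f^*\|_{L^2}^2\mid X\big]=n^{\theta-\theta_*+o_{\mathbb P}(1)}\qquad\text{when }\theta\ge\theta_c .$$

For example, take uniform inputs on the disc and $h(t)=e^{-\sqrt{2-2t}}$, which gives the Laplace kernel on the circle. Then $\beta=4$, $\theta_c=4/3$ and $\theta_*=2$. At $\lambda=n^{-3}$, formula (1) predicts a variance of order $n^{-1/4}$, whereas the true variance is $n^{1+o(1)}$.

The main work is the lower bound for $\theta>\theta_c$, where the empirical covariance operator no longer concentrates around its mean.

### 1.1 Related works

**Generalization error curves.** Spectral formulas for kernel ridge regression (KRR) were derived heuristically in [3, 4], and their rates were proved in [2]. For general filters, [5] treats a Gaussian model and a lattice model. Recently, [6] obtained deterministic equivalents down to the interpolation scale, for features with independent sub-Gaussian coordinates or convex concentration. Under an embedding condition of index $\alpha_0$, upper bounds are known for $\theta<1/\alpha_0$ [10, 11], and [1, Section 5] anticipates that its method reaches the same range. Our result for $\theta<\theta_c$ follows that method. None of these results describes the second part of the curve.

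**Overfitting under power-law decay.** Power-law spectra are associated with tempered overfitting, meaning that interpolation has bounded error [7]. Rigorous bounds require conditions on the features [8, 9]. The closest observation to ours is an experiment in [9], where a dot-product kernel on the disc overfits catastrophically. That kernel has vanishing odd Taylor coefficients beyond the first, so our assumption does not cover it. We prove the phenomenon, with its exponent, for a class that includes kernels with the same type of singularity at $t=1$.

**Analytic kernels and approximation.** For the spectra of dot-product kernels on the sphere see [12], and for interpolation by power series kernels see [13]. We use the interpretation of leverage scores as Christoffel functions [14]. The instability we find is a relative of the Runge phenomenon, quantified for equispaced points on an interval in [15, 16]. Our extremal function is modeled on those of pluripotential theory [17].

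## 2. Preliminaries

### 2.1 Reproducing kernel Hilbert space

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$.

**Assumption 1 (Kernel and design).** The input distribution is $d\mu=w(x)(1-|x|^2)^\gamma dx$, where $\gamma>-1$ and $w$ is positive and Lipschitz on $\mathbb B$. The kernel is $k(x,y)=h(\langle x,y\rangle)$, where, for some $A,\nu>0$ and $\kappa\in(0,\frac12]$,

$$h(t)=\sum_{j\ge0}a_jt^j,\qquad a_j>0,\qquad a_j=Aj^{-1-\nu}\big(1+O(j^{-\kappa})\big).$$

The uniform measure has $\gamma=0$, and the weight in [1, Example 2.3] has $\gamma=-\frac12$. Both $2-\sqrt{1-t}$ and $e^{-\sqrt{2-2t}}$ have $\nu=\frac12$. Put $p=\gamma+\frac{d+1}2$ and

$$\beta=\frac{2(\nu+p)}{d-1},\qquad \alpha_0=\frac p{\nu+p},\qquad \theta_c=\frac1{\alpha_0},\qquad \theta_*=1+\frac{\nu+\gamma+1}{p}.$$

Then $\theta_*=1+\theta_c(1-1/\beta)$ and $1<\theta_c<\theta_*<\beta$.

Let $\Omega$ be the open unit ball of $\mathbb C^d$. Functions in the complex RKHS $\mathcal H$ extend holomorphically to $\Omega$ and continuously to $\overline\Omega$. If $f=\sum_jf_j$ is the expansion into homogeneous polynomials, then

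$$\|f\|_{\mathcal H}^2=\sum_j\frac{\|f_j\|^2}{a_j},\qquad \|f_j\|^2=\binom{j+d-1}{j}\|f_j\|_{H^2}^2,\qquad |f_j(z)|\le\|f_j\|\,|z|^j.\tag{2}$$

Here $\|\cdot\|$ is the norm with reproducing kernel $\langle z,z'\rangle^j$, so $\|z_1^j\|=1$. The space $H^2$ is the Hardy space of $\Omega$, with kernel $(1-\langle z,z'\rangle)^{-d}$.

Let $T$ be the integral operator of $k$, with eigenvalues $\lambda_j$ and orthonormal eigenfunctions $e_j$ in $L^2=L^2(\mu)$. It also acts on $\mathcal H$. Write $T_\lambda=T+\lambda$, $k_x=k(x,\cdot)$ and $[\mathcal H]^s=\operatorname{Ran}T^{s/2}$. The leverage function and the effective dimension are

$$\mathcal N(x,\lambda)=\|T_\lambda^{-1/2}k_x\|_{\mathcal H}^2=\sup_{f\ne0}\frac{|f(x)|^2}{\|f\|_{L^2}^2+\lambda\|f\|_{\mathcal H}^2},\qquad \mathcal N_1(\lambda)=\int\mathcal N(x,\lambda)\,d\mu=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}.$$

The *embedding index* is the infimum of the $\alpha$ for which $\sum_j\lambda_j^\alpha|e_j|^2$ is essentially bounded [10]. The RKHS is *regular* [1] if, for some $M$, we have $\sup_x\sum_{\lambda_j\ge\lambda}|e_j(x)|^2\le M\,\#\{j:\lambda_j\ge\lambda\}$ for all $\lambda>0$.

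### 2.2 Spectral algorithm

Let $(x_i,Y_i)_{i\le n}$ be i.i.d. with $x_i\sim\mu$ and regression function $f^*$. Write $X=(x_1,\dots,x_n)$, $K=(k(x_i,x_j))_{ij}$, $f_X=(f(x_i))_i$ and $T_X=\frac1n\sum_ik_{x_i}\otimes k_{x_i}$. The estimator with filter $\varphi_\lambda$ is

$$\hat f_\lambda=\varphi_\lambda(T_X)\,\frac1n\sum_iY_ik_{x_i},$$

and the remainder function is $\psi_\lambda(z)=1-z\varphi_\lambda(z)$. Let $D_\lambda$ be the closed region bounded by the segments from $-\lambda/2$ to $h(1)\pm i(h(1)+\lambda/2)$ and the right half-circle joining their ends.

**Assumption 2 (Analytic filter).** On $[0,h(1)]$ we have $0\le\psi_\lambda\le1$, and $\varphi_\lambda$ increases as $\lambda$ decreases. The filter is analytic near $D_\lambda$, and for some constant $E$,

$$|(z+\lambda)\varphi_\lambda(z)|\le E,\qquad |(z+\lambda)\psi_\lambda(z)|\le E\lambda\qquad(z\in D_\lambda).$$

This covers the filters of [1], including KRR, iterated ridge, gradient flow and gradient descent. The quantities in (1) are $\mathcal R_\varphi(\lambda;f^*)=\|\psi_\lambda(T)f^*\|_{L^2}$ and $\mathcal N_{2,\varphi}(\lambda)=\sum_j(\lambda_j\varphi_\lambda(\lambda_j))^2$. Note that $z\varphi_\lambda(z)\ge\frac12$ for $z\ge2E\lambda$.

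### 2.3 Notations

The positive constants $c,C$ may change from line to line. We write $\xi_n=n^{a+o_{\mathbb P}(1)}$ if $\ln\xi_n/\ln n\to a$ in probability. "With high probability" means with probability tending to one.

## 3. Main results

### 3.1 More assumptions

**Assumption 3 (Noise and source).** The noise has constant conditional variance $\sigma^2>0$, and $f^*\in[\mathcal H]^s$ for some $s>\alpha_0-1/\beta$.

Since $\alpha_0-1/\beta=\frac{\gamma+1}{\nu+p}<1$, every $f^*\in\mathcal H$ qualifies. This is the source condition of [11]. We use it only for the bias.

### 3.2 Main theorems

**Theorem 3.1 (Spectrum).** Under Assumption 1,

$$\lambda_j\asymp j^{-\beta},\qquad \mathcal N_1(\lambda)\asymp\lambda^{-1/\beta},\qquad \sup_x\mathcal N(x,\lambda)\asymp\lambda^{-\alpha_0}\quad(\lambda\to0),$$

and the embedding index is $\alpha_0>1/\beta$.

**Proposition 3.2 (No regularity).** Let $h$ be any power series with nonnegative coefficients and $h(1)<\infty$. Let $\mu$ have support $\mathbb B$ and give no mass to the sphere. If the eigenvalues follow a power law, the RKHS is not regular.

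**Theorem 3.3 (Error curve).** Let Assumptions 1–3 hold, and let $\lambda=n^{-\theta+o(1)}$ with $\theta>0$.

1. If $\theta<\theta_c$, then (1) holds, and $\mathcal N_{2,\varphi}(\lambda)\asymp\lambda^{-1/\beta}$.
2. If $\theta\ge\theta_c$, then
$$\mathbb E\big[\|\hat f_\lambda-f^*\|_{L^2}^2\mid X\big]=n^{\theta-\theta_*+o_{\mathbb P}(1)},$$
and the variance alone has this order.

**Corollary 3.4 (Interpolation).** Under Assumptions 1 and 3, for every $C$, the conditional error of the minimum-norm interpolant exceeds $n^C$ with high probability.

**Proposition 3.5 (In-sample error).** In case 2 of Theorem 3.3, however large $\theta$ is,

$$\mathbb E\Big[\frac1n\sum_i|\hat f_\lambda(x_i)-f^*(x_i)|^2\ \Big|\ X\Big]\le n^{-(\gamma+1)/p+o_{\mathbb P}(1)}.$$

### 3.3 Discussion

**The embedding threshold is sharp.** The variance is $n^{\max(\theta/\beta-1,\ \theta-\theta_*)+o_{\mathbb P}(1)}$, and the two lines cross at $\theta_c=1/\alpha_0$. Beyond this point, (1) underestimates the error by the factor $n^{(\theta-\theta_c)(1-1/\beta)+o(1)}$. The restriction $\theta<1/\alpha_0$ is therefore necessary even for uniform inputs and standard kernel profiles.

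**Divergence before interpolation.** For gradient flow, $1/\lambda$ is the training time. The error grows linearly in time after $n^{\theta_c}$ and diverges after $n^{\theta_*}$. By Proposition 3.5, the fitted values remain consistent at all such polynomial times. The estimator thus fails long before it fits the noise.

**The sphere and the ball.** Example 2.3 of [1] treats the orthogonal polynomials of each degree as an eigenspace of $T$. The underlying identity fails at interior points. For instance, when $h(t)=t^2$, the operator maps the constant function to a multiple of $|x|^2$.

## 4. Proof

### 4.1 Proof sketch

The conditional error is $\mathbf{Bias}^2(\lambda)+\mathbf{Var}(\lambda)$ [1, Proposition 4.1], where

$$\mathbf{Bias}(\lambda)=\|\varphi_\lambda(T_X)S_Xf^*-f^*\|_{L^2},\qquad \mathbf{Var}(\lambda)=\frac{\sigma^2}n\operatorname{Tr}\big[T\,T_X\varphi_\lambda^2(T_X)\big],$$

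and $S_Xf=\frac1n\sum_if(x_i)k_{x_i}$. Local polynomial approximation gives the leverage function, and from it the spectrum and all the upper bounds.

For the lower bound we show that eigenfunctions of $T_X$ with eigenvalues near $\lambda$ are large near the boundary of $\mathbb B$. We fix a direction $\omega$ and test them against the Cauchy vector $\big((\zeta-\langle x_i,\omega\rangle)^{-1}\big)_i$. This vector has a large component at the relevant eigenvalues when $\zeta$ is near a densely sampled part of the diameter. Analytic continuation in $\zeta$ carries this information to the boundary.

The obstacle is that the poles have polynomially large residues. We cancel them with a holomorphic multiplier. This requires comparing an extremal function at each $x_i$ with its value at the projection of $x_i$ onto the diameter (Lemma 4.6).

### 4.2 Fundamental controls

Fix a real unit vector $\omega$, rotate it to $(1,0,\dots,0)$, and write $z=(z_1,z')$. All estimates are uniform in $\omega$. For $\Delta\in(0,1]$ and $M\in\mathbb N$ define

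$$z_\Delta(\xi)=(1-\Delta+\Delta\xi_1,\sqrt\Delta\,\xi'),\qquad \mathcal C(\Delta)=\{y\in\mathbb B:y_1\ge1-\Delta\},$$

$$\pi_\Delta(z)=\frac\Delta{\Delta+1-z_1},\qquad \chi_M(\zeta)=\Big(\frac{1+\zeta}2\Big)^M.$$

We use the following elementary facts.

- If $|\xi|\le\frac12$, then $\Delta/2\le1-|z_\Delta(\xi)|^2\le3\Delta$. So $\mu$ has density $\asymp\Delta^p$ in the real coordinates $\xi$ on this set.
- The law of $\langle x,\omega\rangle$ has density $\asymp(1-t^2)^{p-1}$. So $\mu(\mathcal C(\Delta))\asymp\Delta^p$ and $\int\langle x,\omega\rangle^{2J}d\mu\asymp J^{-p}$.
- If $z=z_\Delta(\xi)\in\overline\Omega$, then $|\pi_\Delta(z)|\le1$ and $(1+|\xi|)|\pi_\Delta(z)|\le C$, because $|z'|^2\le2|1-z_1|$.
- We have $|\chi_M|\le1$ on the unit disc, $\chi_M(t)\le e^{-M(1-t)/2}$ on $[-1,1]$, and $|\chi_M(\zeta)|\ge e^{-M|1-\zeta|}$ for $|1-\zeta|\le1$.

**Lemma 4.1.** Let $m>\nu$ be an integer and $f\in\mathcal H$. Let $P$ be the Taylor polynomial of degree $m-1$ of $f\circ z_\Delta$ at $0$. Whenever $z_\Delta(\xi)\in\overline\Omega$,

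$$|f(z_\Delta(\xi))-P(\xi)|\le C_m\Delta^{\nu/2}|\xi|^m\|f\|_{\mathcal H}.$$

*Proof.* For $j\ge1$ put $r_j=\frac12\max\{1,(j\Delta)^{-1/2}\}$. If $|\xi|\le r_j$, then $|z_\Delta(\xi)|^2\le1+2/j$, so $|f_j\circ z_\Delta|\le e\|f_j\|$ there. By Cauchy's estimates, the part of degree $l$ of $f_j\circ z_\Delta$ is at most $e\|f_j\|(|\xi|/r_j)^l$.

The Taylor remainder of $f_j$ is therefore at most $C\|f_j\|(|\xi|/r_j)^m$. For $|\xi|\le r_j/2$ this follows by summing the tail. For $|\xi|>r_j/2$, bound $f_j$ by (2) and bound the polynomial separately. Now sum over $j$, using Cauchy–Schwarz and $\sum_ja_j\min(1,j\Delta)^m\le C\Delta^\nu$. ∎

**Lemma 4.2.** Let $\lambda=\Delta^{\nu+p}$ with $\Delta\le\frac12$, and let $\Delta_x=1-|x|$. Then

$$\mathcal N(x,\lambda)\asymp\Delta^{-p}\quad(\Delta_x\le\Delta),\qquad \mathcal N(x,\lambda)\le C\Delta_x^{-p}(\Delta_x/\Delta)^{1/4}\quad(\Delta_x\ge\Delta).$$

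*Proof.* Choose $\omega$ with $x=|x|\omega$. Suppose $\Delta_x\ge\Delta$. Apply Lemma 4.1 at scale $\Delta_x$, and use the equivalence of norms for polynomials on the real ball $|\xi|\le r\le\frac14$. This gives

$$|f(x)|^2\le Cr^{-d}\Delta_x^{-p}\|f\|_{L^2}^2+C\Delta_x^\nu r^{2m}\|f\|_{\mathcal H}^2.$$

With $r=\frac14(\Delta/\Delta_x)^{(\nu+p)/(2m+d)}$ we obtain $\mathcal N(x,\lambda)\le Cr^{-d}\Delta_x^{-p}$. A large $m$ gives the second bound. If $\Delta_x\le\Delta$, the same argument at scale $\Delta$ with $r=\frac14$ gives $C\Delta^{-p}$, since $x$ then has $|\xi|\le1$.

For the lower bound take $f=J^{-1}\sum_{J\le j<2J}z_1^j$ with $J=\lceil1/\Delta\rceil$. Then $f(x)\ge c$, $\|f\|_{\mathcal H}^2\le C\Delta^{-\nu}$ and $\|f\|_{L^2}^2\le C\Delta^p$. ∎

*Proof of Theorem 3.1.* Since $p>\frac14$, Lemma 4.2 gives $\sup_x\mathcal N(x,\lambda)\asymp\Delta^{-p}=\lambda^{-\alpha_0}$. Integrating it gives $\mathcal N_1(\lambda)\asymp\Delta^{-(d-1)/2}=\lambda^{-1/\beta}$.

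The inequality $\#\{\lambda_j\ge\lambda\}\le2\mathcal N_1(\lambda)$ yields $\lambda_j\le Cj^{-\beta}$. Hence, for $0<b<1$,

$$\mathcal N_1(\lambda)\le\#\{\lambda_j\ge b\lambda\}+Cb^{1-1/\beta}\lambda^{-1/\beta}.$$

A small fixed $b$ yields $\lambda_j\ge cj^{-\beta}$. Finally, for $0<\alpha<1$,

$$\sum_j\lambda_j^\alpha|e_j(x)|^2=\frac{\sin\pi\alpha}\pi\int_0^\infty\lambda^{\alpha-1}\mathcal N(x,\lambda)\,d\lambda.$$

By Lemma 4.2 and $\mathcal N(x,\lambda)\le h(1)/\lambda$, this is bounded if $\alpha>\alpha_0$. Otherwise it tends to infinity as $|x|\to1$. ∎

*Proof of Proposition 3.2.* Regularity implies $\mathcal N(x,\lambda)\le M\mathcal N_1(\lambda)$ [1, Lemma 4.2]. Choose $r<1$ with $M\mu(|x|>r)\le\frac12$, and put $T'=\int_{|x|\le r}k_x\otimes k_x\,d\mu\preceq T$. Then

$$\mathcal N_1(\lambda)\le2\operatorname{Tr}[T'T_\lambda^{-1}]\le2\operatorname{Tr}[T'(T'+\lambda)^{-1}].$$

The functions vanishing to order $\ell$ at the origin have codimension at most $\ell^d$, and they satisfy $\langle f,T'f\rangle_{\mathcal H}\le h(1)r^{2\ell}\|f\|_{\mathcal H}^2$. So the eigenvalues of $T'$ are $O(e^{-cj^{1/d}})$. Thus $\mathcal N_1(\lambda)=O(\ln^d(1/\lambda))$, which excludes a power law. ∎

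### 4.3 Concentrations

The first lemma is the analytic functional argument of [1].

**Lemma 4.3.** Let $\lambda=n^{-\theta+o(1)}$ with $0<\theta<\theta_c$. Then

$$\Upsilon_\lambda:=\|T_\lambda^{-1/2}(T_X-T)T_\lambda^{-1/2}\|=O_{\mathbb P}\big(\sqrt{\lambda^{-\alpha_0}\ln n/n}\big).$$

If $\Upsilon_\lambda\le\frac12$, then $T_\lambda\preceq2(T_X+\lambda)$. In that case, every $g$ analytic near $D_\lambda$ with $|(z+\lambda)g(z)|\le B$ on $D_\lambda$ satisfies

$$\|T_\lambda^{1/2}(g(T_X)-g(T))T_\lambda^{1/2}\|\le CB\,\Upsilon_\lambda\ln(1/\lambda).$$

*Proof.* As in [1, Proposition 4.6], the operator Bernstein inequality gives $\Upsilon_\lambda\le C(u+\sqrt u)$ with probability at least $1-\varepsilon$, where $u=n^{-1}\sup_x\mathcal N(x,\lambda)\ln(C\mathcal N_1(\lambda)/\varepsilon)$. Apply Theorem 3.1. For the last claim, write

$$g(T_X)-g(T)=\frac1{2\pi i}\oint_{\partial D_\lambda}g(z)(T_X-z)^{-1}(T_X-T)(T-z)^{-1}dz.$$

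On the contour, $t+\lambda\le C|t-z|$ for all $t\in[0,h(1)]$, and $\oint|z+\lambda|^{-1}|dz|\le C\ln(1/\lambda)$. ∎

For the rest of this subsection and in Section 4.4, fix $\theta>\theta_c$ and put

$$L=\ln n,\quad G=e^{\sqrt{\ln L}},\quad \delta=(L^d/n)^{1/p},\quad \tau=n^{1-\theta},\quad \eta=(\tau\delta^{-\nu})^{1/2},\quad t_i=\langle x_i,\omega\rangle.$$

Then $\ln(1/\eta)\asymp L$. Also $G=L^{o(1)}$, while $G$ exceeds every power of $\ln L$. We write $A\lessapprox B$ if $A\le\exp(L^{1-c})B$ for some fixed $c>0$ and all large $n$. All $o(L)$ terms are deterministic.

**Lemma 4.4.** For some $C_0$, the following hold with high probability.

(a) $\max_i|t_i|\le1-\delta L^{-C_0}$ and $\sum_it_i^{2\lceil1/\delta\rceil}\le L^{C_0}$. The cap $\mathcal C(L^2\delta)$ contains at most $L^{C_0}$ sample points, and each of them has $|x_i|\le1-\delta L^{-C_0}$.

(b) For every $\Delta\in[G\delta,3G\delta]$, every real $\xi$ with $|\xi|\le\frac14$ is within $1/(L\ln L)$ of $z_\Delta^{-1}(X)$.

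*Proof.* Part (a) is Markov's inequality, together with $\mu(\mathcal C(\Delta)\cap\{1-|y|\le\Delta'\})\le C\Delta^{(d-1)/2}\Delta'^{\gamma+1}$. For (b), take a grid of mesh $L^{-2}$ in $\xi$ and in $\Delta/(G\delta)$. A ball of radius $1/(2L\ln L)$ about a grid point is empty with probability at most $\exp(-cG^p/(\ln L)^d)$, and there are at most $L^C$ grid points. ∎

For a finite set $S\subset\Omega$ define

$$\mathcal A(S)=\{u\text{ holomorphic on }\Omega:\ |u|\le1\text{ on }\Omega,\ |u|\le\eta\text{ on }S\},\qquad \Phi_S(z)=\sup_{u\in\mathcal A(S)}|u(z)|.$$

The *extremal function* $\Phi_S$ takes values in $[\eta,1]$ and decreases as $S$ grows. It is unchanged when an automorphism of $\Omega$ is applied to both $S$ and $z$. By Montel's theorem, the supremum is attained and is upper semicontinuous in all the points.

**Lemma 4.5.** With high probability:

(a) $\Phi_X(t\omega)\le2\eta$ for all $t\in[1-3G\delta,1-G\delta]$.

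(b) $\Phi_{X\setminus x_i}(x_i)\ge e^{-o(L)}$ for all $x_i\in\mathcal C(\delta/G^2)$.

*Proof.* (a) Let $u\in\mathcal A(X)$ and $g(\xi)=u(z_{1-t}(\xi))\,\eta^{64\,\xi\cdot\xi}$, where $\xi\cdot\xi=\sum_l\xi_l^2$. Then $|g|\le\eta^{-16}$ for complex $|\xi|\le\frac12$, and $|g|\le\eta$ for real $\frac18\le|\xi|\le\frac12$.

Suppose that the maximum $M$ of $|g|$ over real $|\xi|\le\frac12$ exceeds $2\eta$. It is attained at some $\xi^*$ with $|\xi^*|<\frac18$. Restrict $g$ to the complex line $\xi^*+\zeta v$, where the real unit vector $v$ points to the nearest sample. The two-constants theorem (Lemma A.2) on half-discs of radius $\frac14$ gives $|g|\le M\eta^{-C|\operatorname{Im}\zeta|}$ for $|\zeta|\le\frac18$. Hence $|g|\le CM$ for $|\zeta|\le1/L$. The Schwarz lemma and Lemma 4.4(b) now give $M\le\eta+CM/\ln L$, a contradiction.

(b) Let $\Delta=\delta/G$ and $\ell=\lceil L/(\ln L)^2\rceil$. The expected number of samples in $\mathcal C(\Delta)$ is $O(L^dG^{-p})=o(\ell^d)$. So, with high probability, for each $i$ there is a nonzero polynomial $P_i$ of degree at most $\ell$ vanishing on $(X\setminus x_i)\cap\mathcal C(\Delta)$. Choose it as a measurable function of $X\setminus x_i$, with $\sup_{\mathcal C(\Delta)}|P_i|=1$. Take $P_i=1$ if none exists.

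Lemma A.1(b), in the coordinates $\xi$, gives $|P_i|\le(C/|\pi_\Delta|)^{d\ell}$ on $\Omega$. Therefore

$$u=P_i\,(\pi_\Delta/C)^{d\ell}\,\chi_M(z_1)\in\mathcal A(X\setminus x_i),\qquad M=\lceil2\Delta^{-1}\ln(1/\eta)\rceil.$$

On $\mathcal C(\delta/G^2)$, the last two factors are at least $e^{-o(L)}$. By Lemma A.1(a), $|P_i|\ge(4dL^{C_1})^{-\ell}=e^{-o(L)}$ outside a fraction $L^{-C_1}$ of the volume of $\mathcal C(\Delta)$. For large $C_1$, the part of this exceptional set with $1-|y|\ge\delta L^{-C_0}$ has $\mu$-measure $o(1/n)$. Since $x_i$ is independent of $P_i$, a union bound and Lemma 4.4(a) finish the proof. ∎

Between these two regions we do not compute $\Phi$. The following comparison suffices.

**Lemma 4.6.** Let $a=1/(30p)$. With high probability,

$$\Phi_X(t_i\omega)\lessapprox\Phi_{X\setminus x_i}(x_i)\qquad\text{for all }x_i\in\mathcal C(L^a\delta).$$

*Proof.* Let $W=\{y\in\mathbb B:1-|y|^2\ge L^{-a}\}$. Let $U$ be the real ball of radius $r=\exp(-L^{1/4})$ about $0$. For finite $S\subset W$ put $Z(S)=\sup_U\Phi_S$.

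*Step 1: Localization.* For every finite real set $S\subset\Omega$,

$$\Phi_S\le\Phi_{S\cap W}\lessapprox\Phi_S\quad\text{on }U.\tag{3}$$

To see the second inequality, multiply by $\exp\big(-L^{-a}\ln(1/\eta)\frac{1+z\cdot z}{1-z\cdot z}\big)$. This factor has modulus at most $1$ on $\Omega$, at most $\eta$ at real points outside $W$, and at least $\exp(-CL^{1-a})$ on $U$.

*Step 2: Typical points.* Suppose $u$ is holomorphic, $|u|\le1$ on $\Omega$, and $\sup_U|u|\ge\eta$. Its Taylor polynomial of degree $j=\lceil L^{4/5}\rceil$ approximates it on $U$ within $r^j\le\exp(-L^{21/20})$. By Lemma A.1(a),

$$|u|\ge\exp(-CL^{4/5}\ln L)\sup_U|u|\quad\text{outside a fraction }L^{-d-1}\text{ of }U.\tag{4}$$

*Step 3: Adding points.* Let $k_0=\lceil L^{d/2+1/5}\rceil$ and $\Lambda=\exp(L^{9/10})$. We claim that adding at most $k_0$ points to $S$ reduces $Z(S)$ by a factor of at most $\Lambda$.

Some polynomial $P$ of degree at most $\ell\le Ck_0^{1/d}\le CL^{3/5}$ vanishes at the new points and has $\sup_\Omega|P|=1$. By both parts of Lemma A.1, $|P|\ge(r/C)^{d\ell}\ge\exp(-CL^{17/20})$ on half of $U$. Multiply $P$ by a function attaining $Z(S)$, and evaluate at a point of that half where (4) holds. This proves the claim.

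*Step 4: Concentration.* Let $S$ be a Poisson process on $W$ of total mass at most $CL^{d+1/10}$, and let $\mathfrak m$ be the smallest median of $Z(S)$. Then

$$\mathbb P\big(\mathfrak m/\Lambda\le Z(S)\le\Lambda\mathfrak m\big)\ge1-C\exp(-cL^{3/10}).\tag{5}$$

For the lower tail, apply Lemma A.3 to the family $\{Z\ge\mathfrak m\}$. Here $\mathbb P(D=0)\ge\frac12$, and $D\le k_0$ implies $Z(S)\ge\mathfrak m/\Lambda$. For the upper tail, apply it to $\{Z>\Lambda\mathfrak m\}$. Here $D\le k_0$ implies $Z(S)>\mathfrak m$, so $\mathbb P(D>k_0)\ge\frac12$, and $\mathbb P(D=0)$ must be small.

*Step 5: Monotonicity.* For $y\in\mathcal C(2L^a\delta)$ with $b=|y|<1$, let $\mathcal B_y$ be the map

$$z\mapsto\frac{(z_1+b,\ \sqrt{1-b^2}\,z')}{1+bz_1},$$

followed by a rotation taking $b\omega$ to $y$. It is an automorphism of $\Omega$ with $\mathcal B_y(0)=y$. On the real ball it is an isometry of the Klein model of hyperbolic space.

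Let $X'$ consist of $n-1$ independent points with law $\mu$. The process $\mathcal B_y^{-1}(X')\cap W$ has intensity

$$(n-1)\,w(\mathcal B_yz)\,(1-|z|^2)^\gamma\Big(\frac{1-b^2}{(1+bz_1)^2}\Big)^p,\qquad z\in W.$$

Its mass is at most $CL^{d+3ap}=CL^{d+1/10}$. Let $S_b$ be the Poisson process whose intensity has $w(\omega)$ in place of $w(\mathcal B_yz)$. The set $\mathcal B_y(W)$ lies within $L^C\sqrt\delta$ of $\omega$. By the Lipschitz condition and the Poisson approximation of the binomial law, the two processes are within $n^{-c}$ in total variation.

The derivative of $(1-b^2)/(1+bz_1)^2$ in $b$ has the sign of $-(b+z_1)$, which is negative on $W$. By thinning, the smallest median $\mathfrak m(b)$ of $Z(S_b)$ is nondecreasing for $b\ge1-2L^a\delta$.

*Step 6: Passing to the sample points.* Fix $y\in\mathcal C(2L^a\delta)$. By (3)–(5), with probability at least $1-\exp(-L^{1/4})$,

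$$\Phi_{X'}(y)\lessapprox\mathfrak m(|y|)\lessapprox\Phi_{X'}(y')\tag{6}$$

for all $y'\in\mathcal B_y(U)$ outside a fraction $2L^{-d-1}$ of its hyperbolic volume.

Condition on $x_i$, and apply the first inequality with $y=t_i\omega$ and $X'=X\setminus x_i$. Since $n\mu(\mathcal C(2L^a\delta))\le CL^{d+1/30}$, with high probability $\Phi_X(t_i\omega)\lessapprox\mathfrak m(t_i)$ for all $x_i\in\mathcal C(L^a\delta)$.

Let $\Lambda'$ be the factor implicit in the second inequality of (6). Call $y'\in\mathcal C(L^a\delta)$ *bad* if $\Lambda'\Phi_{X'}(y')<\mathfrak m(\langle y',\omega\rangle)$. By monotonicity, a bad $y'$ violates that inequality for every $y\in\mathcal B_{y'}(U)$ with $|y|\ge|y'|$. These $y$ make up at least half of $\mathcal B_{y'}(U)$, and they lie in $\mathcal C(2L^a\delta)$.

The sets $\mathcal B_y(U)$ are hyperbolic balls of equal radius, so $y\in\mathcal B_{y'}(U)$ if and only if $y'\in\mathcal B_y(U)$. The density of $\mu$ with respect to hyperbolic volume varies by a bounded factor on each of them. Fubini's theorem gives

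$$n\,\mathbb E\,\mu(\text{bad points})\le CL^{d+1/30}\big(L^{-d-1}+e^{-L^{1/4}}\big)\to0.$$

So, with high probability, no $x_i$ is bad for $X\setminus x_i$. ∎

### 4.4 The Cauchy vector argument

Define $V(\lambda)=\operatorname{Tr}[T\,\lambda(T_X+\lambda)^{-1}]$, which is nondecreasing in $\lambda$.

**Proposition 4.7.** For every $\theta>\theta_c$ and $\varepsilon>0$, with high probability,

$$V(n^{-\theta+\varepsilon})-V(n^{-\theta})\ge n^{1-\theta_*-o(1)}.$$

*Proof.* Put $\tau'=n^\varepsilon\tau$. For $v\in\mathbb C^n$ define

$$\|v\|_\tau^2=v^*(K+\tau)^{-1}v=\min_{f\in\mathcal H}\big\{\|f\|_{\mathcal H}^2+\tau^{-1}|f_X-v|^2\big\},\qquad |v|_*^2=\|v\|_\tau^2-\|v\|_{\tau'}^2.\tag{7}$$

Then $|\cdot|_*$ is a Hilbert seminorm. For $f\in\mathcal H$ write $|f|_*=|f_X|_*$, so that $|f|_*\le\|f\|_{\mathcal H}$. The identity $\langle k_x,\tau(nT_X+\tau)^{-1}k_x\rangle=k(x,x)-\|(k_x)_X\|_\tau^2$ shows that

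$$V(n^{-\theta+\varepsilon})-V(n^{-\theta})=\int|k_x|_*^2\,d\mu(x).$$

We prove that, on the events of Lemmas 4.4–4.6 for the direction $\omega$,

$$\int_0^1|k_{t\omega}|_*^2\,(1-t^2)^\gamma t^{d-1}dt\ge\delta^{\nu+\gamma+1}e^{-o(L)}.\tag{8}$$

By Markov's inequality, these events hold for at least half of all directions with high probability. Since $\delta^{\nu+\gamma+1}=n^{1-\theta_*+o(1)}$, this suffices. Define the *Cauchy vector*

$$\mathbf c(\zeta)=\delta^{1+\nu/2}\Big(\frac1{\zeta-t_i}\Big)_{i\le n},\qquad\text{and put}\quad\zeta_0=1-2G\delta+i\delta.$$

*Step 1: Upper bounds.* In (7) take $f=\delta^{1+\nu/2}\sum_{j<J}z_1^j\zeta^{-j-1}$. Then

$$\|f\|_{\mathcal H}^2\le C(J\delta)^{2+\nu}\max(1,|\zeta|^{-2J}),\qquad \mathbf c(\zeta)_i-f(x_i)=\mathbf c(\zeta)_i\,(t_i/\zeta)^J.$$

Use $J=\lceil L^{C_0+2}/\delta\rceil$ for $|\zeta|\ge1$, and $J=\lceil1/\delta\rceil$ for $\zeta=\zeta_0$. Lemma 4.4(a) gives

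$$\|\mathbf c(\zeta)\|_\tau\le L^C\quad(|\zeta|\ge1),\qquad \|\mathbf c(\zeta_0)\|_{\tau'}^2\le e^{o(L)}(1+n^{-\varepsilon}\eta^{-2}).\tag{9}$$

*Step 2: Residues.* Let $\mathbf 1_i$ be the $i$th coordinate vector. We always have $\delta^{\nu/2}\|\mathbf 1_i\|_\tau\le1/\eta$. We claim that

$$\delta^{\nu/2}\|\mathbf 1_i\|_\tau\lessapprox1/\Phi_{X\setminus x_i}(x_i)\qquad\text{for }x_i\in\mathcal C(L^a\delta).\tag{10}$$

Let $u$ attain $\Phi_{X\setminus x_i}(x_i)\ge\eta$, and let $g=u\pi_\delta^d$. Then $|g|\le1$. Also $\|g\|_{H^2}^2\le C\delta^d$, because $\pi_\delta^d$ is a multiple of the Hardy kernel at $\omega/(1+\delta)$.

Let $g_J$ be the Taylor polynomial of $g$ at the origin of degree $J=\lceil L^{C_0+2}/\delta\rceil$, and put $f=\chi_{\lceil1/\delta\rceil}(z_1)g_J$. By (2), $\|f\|_{\mathcal H}^2\le CJ^{d+\nu}\delta^d\le L^C\delta^{-\nu}$.

The homogeneous parts of $g$ are bounded by $1$ on $\Omega$. Hence $|g-g_J|\le e^{-cL^2}$ at the samples in $\mathcal C(L^2\delta)$, and $|f|\le e^{-cL^2}$ at all other samples. It follows that $\sum_{l\ne i}|f(x_l)|^2\le L^C\eta^2$ and $\Phi_{X\setminus x_i}(x_i)\lessapprox|f(x_i)|$. Using $f$ in (7) with $v=f(x_i)\mathbf 1_i$ proves (10).

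*Step 3: A multiplier.* Let $q=\|\mathbf c(\zeta_0)\|_\tau$, let $f$ be the corresponding minimizer in (7), and put $F=\delta^{-\nu/2}f$. Then $\|f\|_{\mathcal H}\le q$ and

$$\Big|F(x_i)-\frac\delta{\zeta_0-t_i}\Big|\le\eta q,\qquad\text{so}\quad|F(x_i)|\le1+q.$$

Apply Lemma 4.1 at scale $\Delta=2G\delta$, with a fixed integer $m\ge\nu+2$. The Taylor polynomial of $F$ is at most $G^C(1+q)$ on the net of Lemma 4.4(b), so its coefficients obey a bound of the same form. Thus $|F|\le G^C(1+q)|\pi_\Delta|^{-m}$ on $\overline\Omega$.

We also have $|(\zeta_0-z_1)\pi_\Delta(z)|\le CG\delta$. Hence, for a suitable $C_2$,

$$u(z)=\frac{\pi_\Delta(z)^{m+1}}{G^{C_2}(1+q)}\Big(1-\frac{\zeta_0-z_1}\delta F(z)\Big)$$

belongs to $\mathcal A(X)$. It is continuous on $\overline\Omega$, and $|u(\zeta_0\omega)|\ge G^{-C}/(1+q)$.

In the upper half-disc over $[1-3G\delta,1-G\delta]$, the diameter has harmonic measure at least $1-C/G$ at $\zeta_0$. Lemma 4.5(a) therefore gives $|u(\zeta_0\omega)|\le\eta e^{o(L)}$, and so $q\ge\eta^{-1}e^{-o(L)}$. By (9), $|\mathbf c(\zeta_0)|_*\ge q/2$ for large $n$. Consequently

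$$|u(\zeta_0\omega)|\;|\mathbf c(\zeta_0)|_*\ge G^{-C}.\tag{11}$$

*Step 4: Continuation to the circle.* Put $\rho=\delta/G^3$ and $Q=\{|\zeta|<1,\ \operatorname{Im}\zeta>\rho/2\}$. We use the following observation twice. Suppose a vector function is holomorphic in the disc apart from simple poles at the $t_i$, and is continuous up to the circle. If its norm is at most $B$ on the circle and its residues have total norm at most $B\delta$, then its norm is at most $L^CB$ on $Q$. This follows by subtracting the polar parts and applying the maximum principle, since $|t_i|\le1-\delta L^{-C_0}$.

Consider

$$\Theta(\zeta)=\chi_M(\zeta)\,u(\zeta\omega)\,\mathbf c(\zeta),\qquad M=\lceil L^{1-a/2}/\delta\rceil.$$

For $x_i\in\mathcal C(L^a\delta)$, the residue at $t_i$ has $\|\cdot\|_\tau$-norm at most

$$\delta\,\Phi_X(t_i\omega)\,\delta^{\nu/2}\|\mathbf 1_i\|_\tau\lessapprox\delta,$$

by (10) and Lemma 4.6. There are at most $L^{C_0}$ such poles. The other residues total at most $n\delta\eta^{-1}\exp(-L^{1+a/2}/2)\le\delta$. With (9), the observation gives $|\Theta|_*\le\|\Theta\|_\tau\lessapprox1$ on $Q$. By (11), we also have $1\lessapprox|\Theta(\zeta_0)|_*$.

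The arc $\Sigma=\{e^{i\phi}:\rho\le\phi\le2\rho\}$ has harmonic measure at least $G^{-C}$ in $Q$ at $\zeta_0$. Indeed, its harmonic measure is at least $c$ at $(1-\rho)e^{3i\rho/2}$, and a Harnack chain of $O(\ln G)$ discs joins that point to $\zeta_0$. Lemma A.2 gives

$$\max_\Sigma\ln|\Theta|_*\ge-G^CL^{1-c}=-o(L).$$

Since $|\chi_Mu|\le1$, we conclude that $\max_\Sigma|\mathbf c|_*\ge e^{-o(L)}$.

*Step 5: Continuation past the circle.* Apply the observation to $\chi_M\mathbf c$, now with $M=\lceil LG^{5/2}/\delta\rceil$. By (10) and Lemma 4.5(b), the residues from $\mathcal C(\delta/G^2)$ total at most $\delta e^{o(L)}$. The others total at most $n\delta\eta^{-1}e^{-L\sqrt G/2}\le\delta$. Moreover, $|\chi_M(\zeta)|\ge e^{-o(L)}$ for $|\zeta-1|\le10\rho$. Together with (9), this gives $|\mathbf c|_*\le e^{o(L)}$ on

$$Q'=\{|\zeta-1|<10\rho\}\cap\big(\{\operatorname{Im}\zeta>\rho/2\}\cup\{\operatorname{Re}\zeta>1\}\big).$$

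This domain has a fixed shape. In $Q'$ slit along $[1+\rho,1+2\rho]$, the slit has harmonic measure at least $c$ at every point of $\Sigma$. By Lemma A.2, there is a real $r_0\asymp\rho$ with

$$|\mathbf c(e^{r_0})|_*\ge e^{-o(L)}.\tag{12}$$

*Step 6: Return to real inputs.* We have $\mathbf c(e^{r_0})=f_X$ for $f=\delta^{1+\nu/2}e^{-r_0}\sum_je^{-jr_0}z_1^j$. Put $g(r)=k_{e^{-r}\omega}=\sum_ja_je^{-jr}z_1^j$. For $l\ge m$, (2) gives $\|g^{(l)}(r)\|_{\mathcal H}\le Cr^{\nu/2-l}$. Termwise integration gives

$$\frac{(-1)^m}{A\,\Gamma(m-1-\nu)}\int_{r_0}^\infty(r-r_0)^{m-2-\nu}g^{(m)}(r)\,dr=\sum_{j\ge1}\frac{a_jj^{1+\nu}}Ae^{-jr_0}z_1^j.$$

Multiply both sides by $\delta^{1+\nu/2}e^{-r_0}$. By Assumption 1, the right side then differs from $f$ by at most $G^C\delta^\kappa\le n^{-c}$ in $\mathcal H$. The range $r\ge\frac12$ contributes $O(\delta^{1+\nu/2})$ to the left side. Since $\delta^{1+\nu/2}\int_{r_0}^\infty r^{-2-\nu/2}dr\le G^C$, (12) yields some $r\in[r_0,\frac12]$ with

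$$e^{-o(L)}\le b:=r^{m-\nu/2}|g^{(m)}(r)|_*\le C.$$

The function $\tilde g(t)=r^{-\nu/2}g(r+rt)$ has $|\tilde g^{(m)}(0)|_*=b$, and $|\tilde g^{(m+1)}|_*\le C$ on $[0,1]$. On $[0,c_1b]$, its Taylor polynomial of degree $m$ has root mean square at least $cb(c_1b)^m$, by equivalence of norms. The remainder is at most $C(c_1b)^{m+1}$. A small fixed $c_1$ gives $\int_0^1|\tilde g|_*^2\ge cb^{2m+3}$.

Hence the range $t\in[e^{-2r},e^{-r}]$ contributes at least $cr^{\nu+\gamma+1}b^{2m+3}$ to the integral in (8). As $r\ge c\delta/G^3$, this proves (8). ∎

### 4.5 The variance term

**The case $\theta<\theta_c$.** We have $\frac14\#\{\lambda_j\ge2E\lambda\}\le\mathcal N_{2,\varphi}(\lambda)\le E^2\mathcal N_1(\lambda)$, so $\mathcal N_{2,\varphi}(\lambda)\asymp\lambda^{-1/\beta}$. Lemma 4.3 with $g(z)=z\varphi_\lambda^2(z)$ gives, with high probability,

$$\big|\operatorname{Tr}[Tg(T_X)]-\mathcal N_{2,\varphi}(\lambda)\big|\le C\mathcal N_1(\lambda)\Upsilon_\lambda\ln(1/\lambda).$$

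Thus $\mathbf{Var}(\lambda)=(1+o_{\mathbb P}(1))\frac{\sigma^2}n\mathcal N_{2,\varphi}(\lambda)$.

**Upper bound for $\theta\ge\theta_c$.** Fix a small $\varepsilon>0$ and put $\bar\lambda=n^{-\theta_c+\varepsilon/2}$. By Lemma 4.3, with high probability,

$$V(\bar\lambda)\le2\bar\lambda\mathcal N_1(\bar\lambda)\le Cn^{1-\theta_*+\varepsilon/2}.\tag{13}$$

Since $z\varphi_\lambda^2(z)\le E^2/(z+\lambda)$ and $\lambda\le\bar\lambda$,

$$\mathbf{Var}(\lambda)\le\frac{\sigma^2E^2\,V(\bar\lambda)}{n\lambda}\le n^{\theta-\theta_*+\varepsilon}.$$

**Lower bound for $\theta\ge\theta_c$.** For $\theta=\theta_c$, use $\mathbf{Var}(\lambda)\ge\mathbf{Var}(\bar\lambda)$ and the first case. For $\theta>\theta_c$, put $\lambda'=n^{-\theta+\varepsilon}$ and $\lambda''=n^{-\theta+2\varepsilon}$, where $2\varepsilon<\theta-\theta_c$. Treating $z\ge2E\lambda$ and $z<2E\lambda$ separately gives

$$\frac{\lambda''}{z+\lambda''}-\frac{\lambda'}{z+\lambda'}\le\frac{z\lambda''}{(z+\lambda')(z+\lambda'')}\le4\lambda''z\varphi_\lambda^2(z)+\frac{2E\lambda}{\lambda'}\cdot\frac{\lambda''}{z+\lambda''}.$$

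Substitute $T_X$ and take the trace against $T$:

$$V(\lambda'')-V(\lambda')\le\frac{4n\lambda''}{\sigma^2}\mathbf{Var}(\lambda)+n^{-\varepsilon+o(1)}V(\bar\lambda).$$

By Proposition 4.7 and (13), the last term is negligible compared with the left side. Thus $\mathbf{Var}(\lambda)\ge n^{\theta-\theta_*-3\varepsilon}$ with high probability. As $\varepsilon$ is arbitrary, $\mathbf{Var}(\lambda)=n^{\theta-\theta_*+o_{\mathbb P}(1)}$.

The variance of the minimum-norm interpolant is at least that of KRR at $\lambda=n^{-\theta}$, for every $\theta$. This proves Corollary 3.4.

### 4.6 The bias term

We may assume $s\le1$.

**The case $\theta<\theta_c$.** Put $f_\lambda=T\varphi_\lambda(T)f^*$, $r=f^*-f_\lambda$ and $\mathcal R=\|r\|_{L^2}=\mathcal R_\varphi(\lambda;f^*)$. As in [1],

$$\varphi_\lambda(T_X)S_Xf^*-f_\lambda=\varphi_\lambda(T_X)(S_X-T)r+\big(\varphi_\lambda(T_X)-\varphi_\lambda(T)\big)Tr-\big(\psi_\lambda(T_X)-\psi_\lambda(T)\big)f_\lambda.$$

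The three vectors on which the filters act satisfy

$$\mathbb E\|T_\lambda^{-1/2}(S_X-T)r\|_{\mathcal H}^2\le\frac{C\lambda^{-\alpha_0}}n\mathcal R^2,\qquad \|T_\lambda^{-1/2}Tr\|_{\mathcal H}\le\mathcal R,\qquad \|T_\lambda^{-1/2}f_\lambda\|_{\mathcal H}\le C\lambda^{s/2-1}.$$

By Lemma 4.3, the first two terms have $L^2$-norm $o_{\mathbb P}(\mathcal R)$. The third has squared norm $O_{\mathbb P}(\lambda^{s-\alpha_0}\ln^3n/n)$. This is $o_{\mathbb P}(\lambda^{-1/\beta}/n)$ because $s>\alpha_0-1/\beta$. With Section 4.5, this proves (1).

**The case $\theta\ge\theta_c$.** Write $f^*=g_1+g_2$, where $g_1$ is the projection onto the eigenvalues $\lambda_j\ge\bar\lambda$. Then $\|g_1\|_{\mathcal H}^2\le C\bar\lambda^{s-1}$ and $\|g_2\|_{L^2}^2\le C\bar\lambda^s$. On the event $T\preceq2(T_X+\bar\lambda)$,

$$\|\psi_\lambda(T_X)g_1\|_{L^2}^2\le2\sup_z(z+\bar\lambda)\psi_\lambda^2(z)\,\|g_1\|_{\mathcal H}^2\le C\bar\lambda^s,$$

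$$\|\varphi_\lambda(T_X)S_Xg_2\|_{L^2}^2\le2\sup_z(z+\bar\lambda)z\varphi_\lambda^2(z)\cdot\frac1n\sum_i|g_2(x_i)|^2=O_{\mathbb P}(\bar\lambda^{1+s}/\lambda).$$

Since $\theta_c(1+s)>\theta_*$, we obtain $\mathbf{Bias}^2(\lambda)=O_{\mathbb P}(n^{\theta-\theta_*+\varepsilon})$. This completes the proof of Theorem 3.3. ∎

*Proof of Proposition 3.5.* The same splitting bounds the squared in-sample bias by $O_{\mathbb P}(\bar\lambda^s)$, and $\theta_cs>(\gamma+1)/p$. The in-sample variance is at most $\frac{\sigma^2E}n\operatorname{Tr}[T_X(T_X+\lambda)^{-1}]$.

Put $N=n^{(d-1)/(2p)}$. The region $1-|x|\ge n^{-1/p}$ has hyperbolic volume $O(N)$, and only $O_{\mathbb P}(N)$ samples lie outside it. Cover it by $O(Nn^{d\varepsilon})$ cells $z_\Delta(\{|\xi|\le n^{-\varepsilon}\})$, with varying $\omega$ and $\Delta$.

Consider the functions that vanish at the outer samples and to order $m$ at the center of each cell. They have codimension $O_{\mathbb P}(Nn^{d\varepsilon})$. For large $m$, Lemma 4.1 gives $\langle f,T_Xf\rangle_{\mathcal H}\le(\lambda/n)\|f\|_{\mathcal H}^2$ on this subspace. Since $T_X$ has rank at most $n$, the trace is $O_{\mathbb P}(Nn^{d\varepsilon})$. Finally, $N/n=n^{-(\gamma+1)/p}$. ∎

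## 5. Conclusion

We determined the generalization error curve of analytic spectral algorithms for dot-product kernels with power-law coefficients on the ball. The spectral formula is exact down to the scale set by the embedding index. Below that scale the error grows like $1/\lambda$, and it diverges while the spectrum still predicts consistency.

The second part of the curve is determined up to a factor $n^{o(1)}$. An exact equivalent would require finer information about $\Phi_X$ than the comparison in Lemma 4.6. We have also not determined the bias for targets rougher than Assumption 3 allows, or the precise superpolynomial growth of the interpolation error.

## Appendix A. Auxiliary results

**Lemma A.1.** Let $P$ be a polynomial of degree at most $\ell$ in $d$ variables.

(a) (Remez inequality [18].) On a convex body $U\subset\mathbb R^d$, the set where $|P|<(\vartheta/4d)^\ell\sup_U|P|$ has relative volume at most $\vartheta$.

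(b) If $|P|\le1$ on a real ball with center $\xi_0$ and radius $r$, then $|P(\xi)|\le\big(C(1+|\xi-\xi_0|/r)\big)^{d\ell}$ on $\mathbb C^d$.

Part (b) is Bernstein's growth inequality for an interval [20], applied in each variable on an inscribed cube.

**Lemma A.2 (Two constants [20]).** Let $v$ be subharmonic on a bounded plane domain and upper semicontinuous on its closure, with $v\le M$. If $v\le M'\le M$ on a boundary set of harmonic measure at least $\vartheta$ at $\zeta$, then $v(\zeta)\le\vartheta M'+(1-\vartheta)M$. This applies to the logarithm of a Hilbert seminorm of a holomorphic vector function.

The last lemma is a Poisson form of the standard concentration of Hamming distance.

**Lemma A.3.** Let $S$ be a Poisson process with atomless intensity of total mass at most $N$. Let $\mathcal E$ be a measurable family of finite sets that is closed under taking subsets. Let $D$ be the least number of points whose deletion puts $S$ in $\mathcal E$. Then, for $k_0\ge1$,

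$$\min\{\mathbb P(D=0),\ \mathbb P(D>k_0)\}\le C\exp\big(-ck_0^2/(N+k_0)\big).$$

*Proof.* We may assume that $\mathcal E$ is nonempty. Represent $S$ as the first $\Pi$ terms of an i.i.d. sequence, with $\Pi$ Poisson. Adding, deleting or replacing a point changes $D$ by at most one. Apply McDiarmid's inequality [19] to the first $\lfloor\mathbb E\Pi\rfloor$ terms, and the Poisson tail bound to $\Pi$. Outside an event of the stated probability, $D$ lies in a deterministic interval of length $k_0$. Such an interval cannot contain both $0$ and a number greater than $k_0$. ∎
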